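# Beyond Single-Minded Agents: A Logarithmic Threshold for Truthful EFX with High Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Padala and Gujar gave a mechanism without money that is strategy-proof and envy-free up to any good (EFX) for single-minded agents. We ask how far this extends to $n$ agents who are *$k$-minded*, that is, who each desire up to $k$ bundles with possibly different values.

Their mechanism is also unanimous: it satisfies all agents fully whenever that is possible. We show that this combination already fails at $k=2$, for every $n\ge2$ and at least $n+3$ goods. If unanimity is replaced by the requirement that all goods be allocated, the limit for randomized mechanisms is $k=\Theta(\log n)$. For $k\le\frac12\log_2 n-5\log_2\log_2 n$ we give a universally strategy-proof mechanism that allocates all goods and, on every profile, is EFX with probability $1-o(1)$. If $k-\log_2 n\to\infty$ and there are at least $n+2$ goods, every mechanism that is truthful in expectation has a profile on which it returns a complete EFX allocation with probability $o(1)$, although one exists. On profiles with a sparse demand graph, the two bounds meet at $\log_2 n\pm O(\log\log n)$. For the weaker notion EF1, a deterministic strategy-proof mechanism allocates all goods whenever $n\ge4k^8$.

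## 1 Introduction

A system that divides equipment, rooms or time slots has to ask the participants what they want. Often it cannot charge them, so the allocation rule alone must make honest answers optimal. The rule should also be fair. For indivisible goods the usual criteria are envy-freeness up to one good (EF1) [7, 13], envy-freeness up to any good (EFX) [8], and the maximin share (MMS) [7].

Padala and Gujar [16] showed that these goals are compatible when each agent desires a single bundle. Their Serial Dictatorship mechanism (SD) is strategy-proof, EFX, EF1 and MMS. It also serves every agent whenever the desired bundles are disjoint. In this paper we let each agent name $k$ alternatives, as with XOR bids in auctions [15], and ask how large $k$ can be. Table 1 lists the answers. Throughout, $n$ is the number of agents, $m$ is the number of goods, and $\log$ has base 2.

| Requirement | Possible | Impossible, even with randomization |
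|---|---|---|
| EFX, unanimous | $k=1$, deterministic [16] | $k\ge2$, $m\ge n+3$ (Theorem 1) |
| EFX, complete, with probability $1-o(1)$ | $k\le\frac12\log n-5\log\log n$ (Theorem 3) | $k\ge\lceil\log n\rceil+2$, $m\ge n+2$ (Theorem 2) |
| The same, on $\lceil\log^3n\rceil$-sparse profiles | $k\le\log n-8\log\log n$ (Theorem 3) | $k\ge\lceil\log n\rceil+2$, $m\ge n+2$ (Theorem 2) |
| EF1, MMS, complete | $n\ge4k^8$, deterministic (Theorem 4) | |

*Table 1: Truthful mechanisms for $k$-minded agents.*

### 1.1 Strategy-Proof Fair Mechanisms

For two additive agents, Amanatidis et al. [3] characterize the deterministic truthful mechanisms that allocate all goods, and rule out EF1 with five goods. Padala and Gujar [16] rule out EFX with four. Babaioff and Manaker Morag [5] treat any number of agents, assuming non-bossiness and neutrality. They point out that a two-agent impossibility for complete allocations does not immediately extend to more agents. Bu and Tao [6] show that randomization restores truthful EF1 for two additive agents.

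Positive results are known for restricted domains, such as submodular valuations with binary marginals [4] and leveled valuations [9]. The closest to our setting is due to Shah and Verma [18]. They give a weakly group-strategyproof, Pareto optimal and EFX mechanism for normalized valuations with values in $\{0,1\}$. This extends SD to any number of desired bundles, provided that an agent values all of hers equally. We know of no earlier result for $k$-minded agents with unequal values. Even existence needs proof here, since monotone valuations need not admit a complete EFX allocation [2].

### 1.2 Our Contribution

1. **The guarantees of SD do not extend to $k=2$.** For every $n\ge2$ and $m\ge n+3$, a mechanism that is truthful in expectation violates EFX or unanimity with probability at least $1/12$ on some two-minded profile. This holds even if goods may be discarded (Theorem 1).

2. **A logarithmic barrier for complete allocations.** Let $m\ge n+2$ and $2\le t\le n$. If $k\ge\lceil\log n\rceil+t$, no mechanism that is truthful in expectation guarantees a complete EFX allocation with probability above $1/t$ (Theorem 2). The proof uses a knockout tournament in which short lists force $n-1$ bundles to be singletons.

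3. **A mechanism that reaches the barrier up to a factor $2+o(1)$.** It is universally strategy-proof, runs in polynomial time and always allocates all goods. For $k\le\frac12\log n-5\log\log n$ it is EFX with probability $1-o(1)$, for any $m$. On sparse profiles the factor 2 disappears (Theorem 3 and Corollary 1). The profile is worst-case, and the probability is over the mechanism's own coins.

4. **EF1 tolerates exponentially more bundles than EFX.** For $k\ge2$ and $n\ge4k^8$, a deterministic strategy-proof mechanism is complete, EF1 and MMS (Theorem 4).

Our mechanisms are not unanimous, and they may leave many agents with value zero. By Theorem 1, the mechanism in item 3 has to give up unanimity.

We use some familiar tools. Deferred acceptance [11] with an independent lottery at each good is known in school choice as multiple tie-breaking [1]. Giving spare goods to unenvied agents goes back to Lipton et al. [13]. Letting one group's reports determine another group's outcome is an idea from impartial selection [12].

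## 2 Preliminaries

### 2.1 Notation

- The agents are $N=\{1,\dots,n\}$ with $n\ge2$, and the goods are $M=\{1,\dots,m\}$.
- Agent $i$ has a monotone valuation $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$.
- A *demand* of $i$ is a nonempty set $D$ with $v_i(D)>v_i(S)$ for all $S\subsetneq D$. Thus $v_i(S)$ is the largest value of a demand contained in $S$, or $0$ if there is none.
- An agent is *$k$-minded* if she has at most $k$ demands. She reports her valuation by giving her demands and their values. We write $D_1\succ D_2\succ\cdots$ for demands of decreasing value.
- Each agent ranks her demands by value, with ties broken by a fixed order on sets. Her *list* is the ranking of her one-good demands.
- An *allocation* $A=(A_1,\dots,A_n)$ consists of disjoint bundles. It is *complete* if their union is $M$.

### 2.2 Important Definitions

**Definition 1 (EFX and EF1).** An allocation is EFX if $v_i(A_i)\ge v_i(A_j\setminus\{g\})$ for all $i,j$ and all $g\in A_j$. It is EF1 if, for all $i,j$ with $A_j\ne\emptyset$, this holds for some $g\in A_j$.

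As in [16], EFX tests every good, including those of zero marginal value.

**Definition 2 (MMS).** Let $\mu_i$ be the maximum, over partitions of $M$ into $n$ parts, of the least value to $i$ of a part. An allocation is MMS if $v_i(A_i)\ge\mu_i$ for all $i$.

**Definition 3 (Unanimity).** Call an allocation *ideal* if every agent $i$ gets value $v_i(M)$. An allocation is *unanimous* if it is ideal or no ideal allocation exists.

Every Pareto optimal allocation is unanimous.

**Definition 4 (Sparse profiles).** For each of her demands of size at least two, an agent *marks* its two lowest-numbered goods. The *demand graph* $\Gamma$ has vertex set $M$, and these pairs are its edges. A profile is *$\Delta$-sparse* if at most $2\Delta$ goods have degree greater than $\Delta$ in $\Gamma$.

For example, a profile is $\Delta$-sparse if each good lies in at most $\Delta$ demands of size at least two. Since $\Gamma$ has at most $nk$ edges, *every* $k$-minded profile is $\Delta$-sparse for $\Delta\ge\sqrt{nk}$.

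**Observation 1.** An allocation violates EFX exactly when some agent $i$ has a demand $D$ with $v_i(D)>v_i(A_i)$ that is a proper subset of another agent's bundle.

**Observation 2.** If $k<n$, every allocation is MMS. Indeed, at most $k$ parts of a partition contain a demand of $i$, so $\mu_i=0$.

### 2.3 Strategy-Proof Mechanisms

A mechanism maps each profile of $k$-minded reports to an allocation, possibly at random.

**Definition 5 (Truthfulness).** A deterministic mechanism is *strategy-proof* (SP) if no agent can increase her true value by changing her report, whatever the others report. A randomized mechanism is *truthful in expectation* (TIE) if the same holds for her expected value. It is *universally SP* if it is SP for every fixed outcome of its coins.

Both SP and universal SP imply TIE.

**Definition 6 (Success probability).** The *success probability* of a mechanism is the infimum, over profiles, of the probability that its output is complete and EFX.

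We use *deferred acceptance* (DA) [11]. Each good has a strict priority order on the agents. An unmatched agent proposes to the next good on her list, and each good keeps its proposer of highest priority and rejects the others. The process ends when every unmatched agent has exhausted her list. We write $\mathrm{DA}(E)$ for the resulting matching when the set $E$ of agents takes part. We need three standard facts.

- **(D1)** A good that has received a proposal is matched at the end.
- **(D2)** The matching does not depend on the order in which agents propose [14].
- **(D3)** For fixed priorities, no agent obtains an outcome that is better according to her true list by submitting another list [10, 17].

## 3 Impossibilities of Strategy-Proof and Fair Mechanisms for $k$-Minded Agents

### 3.1 EFX and Unanimity

**Theorem 1.** *Let $n\ge2$, $m\ge n+3$ and $k\ge2$. For every TIE mechanism there is a two-minded profile on which, with probability at least $1/12$, the output is not EFX or not unanimous. The mechanism need not allocate all goods.*

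*Proof.* Fix five goods $a,a',b,b',c$. Throughout, each of the agents $3,\dots,n$ demands only one further good of her own. Suppose that on each profile used below, the output is EFX and unanimous with probability at least $1-\varepsilon$. Define
$$v_1:\ \{a,c\}\succ\{a,a'\},\qquad v_2:\ \{b,c\}\succ\{b,b'\},\qquad v_2':\ \{b,c\}\succ\{a\},$$
each with values 2 and 1.

Consider $(v_1,v_2')$. If agent 1 instead reports the single demand $\{a,a'\}$, an ideal allocation exists. She then gets $\{a,a'\}$ with probability at least $1-\varepsilon$. By TIE, her expected value at $(v_1,v_2')$ is at least $1-\varepsilon$.

Take an EFX allocation for $(v_1,v_2')$ in which agent 1 has positive value. Then $\{a\}\subsetneq A_1$, so agent 2 must have positive value. This forces $\{b,c\}\subseteq A_2$, and so $v_1(A_1)=1$. Let $q$ be the probability that agent 2 gets $\{b,c\}$ at $(v_1,v_2')$. We have shown that agent 1's expected value is at most $q+2\varepsilon$. Hence $q\ge1-3\varepsilon$.

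At $(v_1,v_2)$ agent 2 could report $v_2'$, so her expected value there is at least $2-6\varepsilon$. The symmetric argument gives the same bound for agent 1. Only one of them can receive $c$, so their values sum to at most 3. Thus $4-12\varepsilon\le3$. ∎

### 3.2 EFX and Completeness

Without unanimity, a mechanism may remove envy by splitting a demand among several bundles. The next construction leaves only one bundle that can hold more than one good, so that no such splitting is possible.

**Theorem 2.** *Let $2\le t\le n$, $m\ge n+2$ and $k\ge\min\{n,\lceil\log n\rceil+t\}$. Every TIE mechanism for $k$-minded agents has success probability at most $1/t$. This remains true if the infimum is taken only over profiles that admit a complete EFX allocation and are $\Delta$-sparse for every $\Delta\ge1$.*

*Proof.* If $k\ge n$, it suffices to treat $t=n$. Otherwise $t<n$ and $k\ge\lceil\log n\rceil+t$.

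**The goods.** Call $t$ of the agents *active*. Each active agent forms a group by herself, and the other agents, if there are any, form one more group. Denote the groups by $G_0,\dots,G_{s-1}$, with indices modulo $s$.

For each group $G_x$, take a full binary tree of depth $\lceil\log|G_x|\rceil$ whose leaves are its members. Its internal nodes form a set $T_x$ of $|G_x|-1$ goods. The group has one more good, $a_x$. This uses $n$ goods in total. Let $c$ and $d$ be two others.

**The true profile.** A member of $G_x$ has the following demands, in decreasing order of value:

1. the pair $\{a_x,c\}$, if she is active;
2. the single goods on the path from her leaf to the root, in that order;
3. the single goods $a_x,a_{x+1},\dots,a_{x+s-2}$.

Pairs have value 1, and single goods have values in $(0,\eta]$ for a small $\eta<1$. An agent has $n$ demands if $t=n$, and at most $\lceil\log n\rceil+t$ otherwise.

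All $t$ pairs contain $c$. Hence some active agent $j$ gets her pair with probability at most $1/t$, and her expected value is at most $1/t+\eta$. Rotate the indices so that $G_0=\{j\}$.

**The misreport.** Let $j$ report
$$\{a_0,c\}\succ\{a_1\}\succ\dots\succ\{a_{s-1}\}.$$
We claim that every complete EFX allocation for the new profile gives $\{a_0,c\}$ to $j$.

Suppose that $A$ is complete and EFX and does not do so. Let $K=\bigcup_{x=1}^{s-1}(T_x\cup\{a_x\})$, so that $|K|=n-1$. For each $g\in K$ define a set $U_g$ of agents and a set $S_g\ni g$ of goods.

- If $g\in T_x$, then $U_g$ and $S_g$ are the leaves and the internal nodes of the subtree rooted at $g$.
- If $g=a_x$, then $U_g=\{j\}\cup G_1\cup\dots\cup G_x$ and $S_g=\bigcup_{y=1}^{x}(T_y\cup\{a_y\})$.

In both cases $|U_g|=|S_g|+1$, so some $i\in U_g$ receives no good of $S_g$. Agent $i$ demands $\{g\}$. Every demand that she values at least as much as $\{g\}$ meets $S_g$, except for the pair of $j$, which $j$ does not receive. So $i$ strictly prefers $\{g\}$ to $A_i$. By Observation 1, the bundle containing $g$ is $\{g\}$.

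Thus $n-1$ bundles are the singletons of $K$, and the last bundle is $M\setminus K\supseteq\{a_0,c,d\}$. This bundle does not belong to $j$, and it properly contains her best demand. That contradicts EFX and proves the claim.

The misreport therefore gives $j$ true value 1 whenever the output is complete and EFX. By TIE, this event has probability at most $1/t+\eta$. Now let $\eta\to0$.

It remains to check the last sentence of the theorem. In the new profile only $c$ has degree above 1 in $\Gamma$, so the profile is sparse. To obtain a complete EFX allocation, give $M\setminus K$ to $j$. In every other group, play a knockout tournament: at each node, one of the two arriving agents takes the good and the other moves up. The last agent takes $a_x$. The only demand of another agent that can lie in $M\setminus K$ is $\{a_0\}$, and she values it below her own good. ∎

In particular, when $m\ge n+2$, no deterministic SP mechanism is always complete and EFX once $k\ge\min\{n,\lceil\log n\rceil+2\}$. For two agents this excludes $k=2$.

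## 4 EFX for Logarithmically Many Demands

Our mechanism, *Random Late Dictatorship* (RLD), first matches most agents to single goods. A small random sample of agents then picks in turn and absorbs all remaining goods. Each sampled agent has a territory, and she can receive at most one good outside it. This restriction keeps her truthful. The main work is to show that the goods picked by the sample are rarely envied.

**Theorem 3.** *For all $n$, $m$, $k\ge1$ and every integer $\Delta\ge k$, there is a polynomial-time, universally SP mechanism for $k$-minded agents whose output is always complete. On every $\Delta$-sparse profile, the output fails to be EFX with probability*
$$O\!\left(\frac{k^2\,2^k\,\Delta\log^2n}{n}+\frac{k\log n}{\Delta}\right),$$
*where the implied constant is absolute.*

### 4.1 The Mechanism

Set
$$p=\frac1{8\Delta},\qquad h=\lceil96\Delta\ln n\rceil,\qquad r=2h+1,\qquad\theta=\frac{2^kr}{n}.$$
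If $k\theta>1/6$, the bound in Theorem 3 is trivial, and we give all goods to agent 1. From now on assume $k\theta\le1/6$. In particular $r\le n/2$.

A good is *heavy* if its degree in $\Gamma$ exceeds $\Delta$, and *light* otherwise. The *rivals* of a heavy good are the other heavy goods. The rivals of a light good are its neighbours in $\Gamma$. In a $\Delta$-sparse profile, each good has at most $2\Delta$ rivals.

> **Algorithm 1: Random Late Dictatorship (RLD)**
>
> 1. Draw the following independently:
>    - a uniformly random sequence $\ell_1,\dots,\ell_r$ of distinct agents, called *late* (the others are *early*);
>    - for each good, a uniformly random priority order on $N$;
>    - territories $J_1,\dots,J_{r-1}\subseteq M$, each containing each good independently with probability $p$.
> 2. Let $J_r$ consist of the goods that no agent other than $\ell_r$ marks, together with the goods outside $J_1\cup\dots\cup J_{r-1}$.
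> 3. Run DA on the lists of the early agents. Each matched agent takes her good.
> 4. For $u=1,\dots,r$, agent $\ell_u$ takes her best demand $D$ that consists of remaining goods and has $|D\setminus J_u|\le1$, if she has one.
> 5. Assign each remaining good $g$ as follows. If $g\in J_r$, give it to $\ell_r$. Otherwise give it to $\ell_u$ for the first position $u$ that *fits* $g$. If none fits, use the first $u$ with $g\in J_u$.

An agent's *pick* is the set she takes in Step 3 or 4, which may be empty. A good $g$ is *envied* if some agent values $\{g\}$ above her pick. Position $u<r$ *fits* $g$ if the following hold.

- **(F1)** $u\le h$ if $g$ is heavy, and $u>h$ if $g$ is light.
- **(F2)** $J_u$ contains $g$ and no rival of $g$.
- **(F3)** The pick of $\ell_u$ is empty or is one unenvied good. If $g$ is light, that good is not a neighbour of $g$.

The output is complete, and the running time is polynomial.

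**Lemma 1.** *RLD is universally SP.*

*Proof.* Fix the coins. An early agent receives only her DA good, so (D3) applies to her.

Consider a late agent $\ell_u$, and let $R$ be the set of goods remaining at her turn. Neither $R$ nor $J_u$ depends on her report. Whatever she reports, her final bundle $S$ satisfies $S\subseteq R$ and $|S\setminus J_u|\le1$, because Step 5 gives her only goods of $J_u$. Every true demand contained in $S$ satisfies the same two conditions. Her truthful pick is therefore worth at least as much as $S$. ∎

### 4.2 Late Agents Rarely Compete

Fix a profile. The *baseline* is the process in which the early agents run DA, and then each late agent in turn takes the first remaining good on her list, if there is one. It does not involve the territories.

We show that a fixed good is unlikely to go to a late agent in the baseline. The reason is that a late agent who reaches this good would, had she been early, have lost all her previous contests and reached it with probability at least $2^{-(k-1)}$. Yet only one early agent can hold the good. This argument needs independent priorities at different goods.

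**Lemma 2.** *Fix a set $E$ of agents and a sequence $C$ of $z$ other agents. Condition on the transcript of $\mathrm{DA}(E)$, which records for each good $g$ its set $P_g$ of proposers and their relative priorities. Let $\mu$ be the matching obtained when the members of $C$ then take, in turn, the first remaining goods on their lists. If $\mu$ matches all of $C$, then $\mathrm{DA}(E\cup C)=\mu$ with conditional probability at least $2^{-(k-1)z}$.*

*Proof.* At each good, DA compares only its proposers. So a given transcript occurs exactly when each good orders its set $P_g$ as recorded. After conditioning, the priority orders are therefore still independent, and each is uniform subject to its order on $P_g$.

Let $Q_g$ be the set of members of $C$ who list $g$ above their good in $\mu$, and put $q_g=|Q_g|$. Then $\sum_gq_g\le(k-1)z$. If $q_g>0$, then $g$ is matched in $\mu$. Consider the event that its holder has priority over all of $Q_g$.

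If the holder lies in $E$, she is the best member of $P_g$, and the event has probability $|P_g|/(|P_g|+q_g)$. If she lies in $C$, then $P_g=\emptyset$, and it has probability $1/(1+q_g)$. Both numbers are at least $2^{-q_g}$. So all these events occur together with probability at least $2^{-(k-1)z}$.

When they do, run DA on $E$ and then admit the members of $C$ in order. Each is rejected by every good above her good in $\mu$, and then finds that good vacant. By (D2), $\mathrm{DA}(E\cup C)=\mu$. ∎

**Lemma 3.** *Run the baseline on any fixed subset of the agents, with a uniformly random sequence of $r'\le r$ late agents and with $n'\ge n/2$ early agents. Each fixed good $y$ is taken by a late agent with probability at most $2\theta$.*

*Proof.* Given a matching, draw an arc from $i$ to $i'$ if the good of $i'$ is on the list of $i$. Call a set $C$ of matched agents *$y$-connected* if one of its members holds $y$ and all of $C$ can be reached from her along arcs within $C$.

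A fixed matching has at most $(ek)^{z-1}$ such sets of size $z$. To see this, explore $C$ by breadth-first search from the holder of $y$, reading $k$ list positions for each member. The set $C$ is determined by which $z-1$ of these $kz$ readings discover a new member. Moreover,
$$\binom{kz}{z-1}\le k^{z-1}\frac{z^z}{z!}\le(ek)^{z-1}.$$

Let $E$ be the set of early agents. For a nonempty set $I$ of late positions, let $C_I$ be the agents in these positions. Let $\mu_I$ be the matching obtained from $\mathrm{DA}(E)$ when only $C_I$ picks, in its given order. Let $\mathcal E_I$ be the event that $C_I$ is $y$-connected in $\mu_I$.

If a late agent takes $y$, then some $\mathcal E_I$ occurs. Indeed, start with that agent, and repeatedly add every late agent whose good some current member lists above her own. By induction along the picking order, the members of the resulting set take the same goods when the other late agents are omitted. The set is $y$-connected by construction.

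Fix $I$ with $|I|=z$. The event $\mathcal E_I$ is determined by the late sequence and the transcript of $\mathrm{DA}(E)$. So Lemma 2 gives
$$\Pr[\mathcal E_I]\le2^{(k-1)z}\,\Pr\big[C_I\text{ is }y\text{-connected in }\mathrm{DA}(E\cup C_I)\big].$$
Condition on the set $E\cup C_I$ and on all priorities. Then $\mathrm{DA}(E\cup C_I)$ is fixed, and $C_I$ is a uniformly random $z$-subset of these $n'+z$ agents. The probability on the right is thus at most $(ek)^{z-1}/\binom{n'+z}{z}$.

Finally, $\binom{r'}{z}/\binom{n'+z}{z}\le(2r/n)^z$. Summing over $I$ gives
$$\Pr[\text{a late agent takes }y]\le\sum_{z\ge1}\theta^z(ek)^{z-1}\le2\theta,$$
since $ek\theta\le e/6<1/2$. ∎

Let $\beta_u$ denote the baseline good of $\ell_u$, if she has one. A *clash* is a pair of positions $u<w$ such that $\beta_u$ is on the list of $\ell_w$. Position $u$ is *calm* if it belongs to no clash and no good marked by $\ell_u$ is the baseline good of another late agent. Let $W$ be the number of positions that are not calm.

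**Lemma 4.** $\mathbb E[W]\le8kr\theta$.

*Proof.* Fix $w$ and condition on $\ell_w,\dots,\ell_r$. Apply Lemma 3 to the other agents and to each of the at most $k$ goods on the list of $\ell_w$. The expected number of clashes with second position $w$ is at most $2k\theta$. So the expected number of positions that belong to a clash is at most $4kr\theta$.

Now fix $u$ and condition on $\ell_u$. If $u$ belongs to no clash, deleting $\ell_u$ does not change anyone else's baseline good. Apply Lemma 3 to $N\setminus\{\ell_u\}$ and to each of the at most $2k$ goods marked by $\ell_u$. The probability that $u$ belongs to no clash and still is not calm is at most $4k\theta$. Summing over $u$ completes the proof. ∎

### 4.3 Fairness

Assume now that the profile is $\Delta$-sparse. A position $u<r$ is *suitable* for a marked good $g$ if the following hold.

- **(S1)** Position $u$ is calm and satisfies (F1). If $g$ is light and $\beta_u$ exists, then $\beta_u$ is not a neighbour of $g$.
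- **(S2)** Position $u$ satisfies (F2), and $J_u\setminus\{g\}$ contains no good marked by $\ell_u$.

**Lemma 5.** *The output of RLD is EFX if all of the following hold.*

- **(a)** *For each $u<r$ that is not calm, $J_u$ contains no good marked by $\ell_u$.*
- **(b)** *For each $u<r$, agent $\ell_u$ has no demand $D$ with $|D|\ge3$ and $|D\setminus J_u|\le1$.*
- **(c)** *Every marked good has a suitable position.*

*Proof.* **The picks.** We prove two statements by induction on $w$.

1. At the turn of $\ell_w$, the first remaining good on her list is $\beta_w$. If $\beta_w$ does not exist, no good on her list remains.
2. If $w<r$, then either her pick is as in the baseline, or $w$ is calm and she picks a pair.

Each earlier late agent has picked as in the baseline, or is in a calm position and has picked two goods that she marks. So $\beta_w$ has not been taken. Now consider a good that $\ell_w$ passes over in the baseline. There it is held by an early agent, or by some $\ell_u$ for which $(u,w)$ is a clash. In the second case $u$ is not calm, so $\ell_u$ takes this good in RLD too. This proves statement 1.

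By (b), an agent in a position $w<r$ picks at most two goods. If $w$ is not calm, (a) prevents her from picking a pair. This proves statement 2.

So every agent's pick is worth at least as much to her as her baseline outcome. An agent who envies a good has therefore been rejected by it in DA or has passed over it in the baseline. By (D1) and the argument above, we obtain:

> $(*)$ Every envied good is the entire pick of an early agent, or of an agent in a position $u<r$ that is not calm.

**The remaining goods.** By (c), every marked good lies in $J_1\cup\dots\cup J_{r-1}$. Hence $J_r$ is exactly the set of goods that no agent other than $\ell_r$ marks.

Let $g\notin J_r$ remain after Step 4. Then $g$ is marked, so it has a suitable position $u$. A pair picked by $\ell_u$ would contain a good of $J_u$ that she marks. By (S2) that good would be $g$, which has not been taken. So $\ell_u$ picks as in the baseline. Since $u$ is calm, $(*)$ shows that her good, if she has one, is unenvied. Thus $u$ fits $g$, and the last clause of Step 5 is never used. By $(*)$ and (F3), every envied good ends up alone in its bundle.

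**EFX.** Suppose that agent $i$ has a demand $D\subsetneq A_j$ with $j\ne i$ and $v_i(D)>v_i(A_i)$. If $|D|=1$, its good is envied and hence alone, a contradiction. So $|A_j|\ge3$, and $A_j$ contains an edge of $\Gamma$ whose two ends are marked by $i$. We rule out each possibility for $j$.

- An early agent holds at most one good.
- Agent $\ell_r$ holds at most one good outside $J_r$, and hence at most one good marked by $i$.
- An agent $\ell_u$ with $u<r$ who picks a pair receives nothing else, by (F3).
- Any other $\ell_u$ with $u\le h$ picks at most one good. By (F1) and (F2), she receives at most one more.
- Any other $\ell_u$ with $h<u<r$ holds an independent set of $\Gamma$, by (F1)–(F3).

By Observation 1, the allocation is EFX. ∎

*Proof of Theorem 3.* By Lemmas 1 and 5, it remains to bound the probability that (a), (b) or (c) fails. Recall that $J_1,\dots,J_{r-1}$ are independent of the baseline.

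An agent marks at most $2k$ goods. So (a) fails with probability at most $2kp\,\mathbb E[W]\le16k^2pr\theta$.

If $|D|\ge3$ and $|D\setminus J_u|\le1$, then $J_u$ contains two of the first three goods of $D$. So (b) fails with probability at most $3krp^2$.

For (c), Markov's inequality and $r\le3h$ give $\Pr[W>h/4]\le96k\theta$. Condition on a late sequence and priorities for which $W\le h/4$, and fix a marked good $g$. The goods $\beta_u$ are distinct, so at least $h-h/4-\Delta\ge h/2$ positions satisfy (S1). Condition (S2) asks that $J_u$ contain $g$ and avoid at most $2\Delta+2k\le4\Delta$ other goods. It holds with probability at least $p(1-4\Delta p)=p/2$, independently for different $u$. Hence $g$ has no suitable position with probability at most
$$(1-p/2)^{h/2}\le e^{-ph/4}\le n^{-3}.$$
There are at most $2nk$ marked goods.

The total failure probability is therefore at most
$$16k^2pr\theta+3krp^2+96k\theta+2k/n^2.$$
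Since $pr=O(\log n)$ and $\theta=O(2^k\Delta\log n/n)$, this is the stated bound. ∎

**Corollary 1.** *Let $n\to\infty$, and let $m\ge n+2$ be arbitrary.*

1. *If $k\le\frac12\log n-5\log\log n$, some universally SP mechanism has success probability $1-o(1)$.*
2. *If $k\le\log n-8\log\log n$, some universally SP mechanism has success probability $1-o(1)$ on the $\lceil\log^3n\rceil$-sparse profiles.*
3. *If $k-\log n\to\infty$, every TIE mechanism has success probability $o(1)$, even on those sparse profiles.*

*Proof.* For part 1 take $\Delta=\lceil\sqrt{nk}\rceil$, so that every profile is $\Delta$-sparse. The failure probability is $O(k^{5/2}2^k\log^2n/\sqrt n)=O(1/\sqrt{\log n})$. For part 2 take $\Delta=\lceil\log^3n\rceil$, which gives $O(1/\log n)$. Part 3 is Theorem 2 with $t=\min\{n,k-\lceil\log n\rceil\}$. ∎

For large $n$, part 1 also shows that every profile in its range has a complete EFX allocation. Such an allocation is EF1, and it is MMS by Observation 2.

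## 5 EF1 for Polynomially Many Demands

Theorem 2 relies on the fact that, under EFX, an envied good must be alone. EF1 imposes no such constraint, and it allows far larger $k$ without randomization.

Let $k\ge2$, $n\ge4k^8$ and $b=\lfloor k\sqrt n\rfloor$. Fix a partition of the agents into four groups with
$$|N_1|=b,\qquad|N_2|=kb,\qquad|N_3|=k^2b,\qquad|N_0|\ge k^3b.$$
This is possible because $b(1+k+k^2+k^3)\le2k^4\sqrt n\le n$. Let $V_i$ consist of the lowest-numbered good of each demand of agent $i$. Then $|V_i|\le k$, and a bundle disjoint from $V_i$ is worthless to $i$.

> **Algorithm 2: Four-Group Mechanism**
>
> 1. Join two goods if both lie in $V_i$ for some $i\in N_0$. Colour this graph by first-fit. Index the colour classes as $(O_j)_{j\in N_1}$, allowing empty classes.
> 2. Let $X$ be the union of $O_j\cap V_i$ over distinct $i,j\in N_1$. Let $Y=\bigcup_{i\in N_2}V_i$ and $Z=\bigcup_{i\in N_3}V_i$.
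> 3. Give $O_j\setminus(X\cup Y\cup Z)$ to each $j\in N_1$.
> 4. For each $u$ for which the good in question exists, give
>    - the $u$-th good of $X$ to the $u$-th agent of $N_2$, unless it lies in $Z$;
>    - the $u$-th good of $Y$ to the $u$-th agent of $N_3$, unless it lies in $X\setminus Z$;
>    - the $u$-th good of $Z$ to the $u$-th agent of $N_0$, unless it lies in $Y$.

**Theorem 4.** *For $k\ge2$, $n\ge4k^8$ and any $m$, Algorithm 2 is a deterministic, polynomial-time SP mechanism for $k$-minded agents. Its output is complete, EF1 and MMS.*

*Proof.* **Completeness.** If first-fit uses $\chi$ colours, there is an edge between every two colour classes. So $\chi(\chi-1)\le nk(k-1)$. This gives $\chi\le k\sqrt n$, so Step 1 is well defined. We also have $|X|\le|N_2|$, $|Y|\le|N_3|$ and $|Z|\le|N_0|$. Step 4 therefore allocates the sets $X\setminus Z$, $Y\setminus(X\setminus Z)$ and $Z\setminus Y$. These partition $X\cup Y\cup Z$, and Step 3 allocates the rest.

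**Strategy-proofness.** The bundles of $N_0$ depend only on the reports of $N_2\cup N_3$. The bundles of $N_2$ depend only on the reports of $N_0\cup N_1\cup N_3$. Agent $j\in N_1$ receives $O_j$ minus the sets $V_i$ of the other agents in $N_1\cup N_2\cup N_3$, which does not depend on her report.

An agent $i\in N_3$ can receive at most one good $y$, which is determined by the reports of $N_2$. If $v_i(\{y\})>0$, then $\{y\}$ is one of her demands. A truthful report then puts $y$ in $Z$, and she receives it.

**Fairness.** We claim that $|A_j\cap V_i|\le1$ for all $i\ne j$. If $j\notin N_1$, then $|A_j|\le1$. If $j\in N_1$ and $i\in N_0$, the claim follows from the colouring. If $j\in N_1$ and $i\notin N_0$, then $A_j\cap V_i=\emptyset$. So removing at most one good makes $A_j$ worthless to $i$, which gives EF1. MMS follows from Observation 2. ∎

## 6 Future Work and Conclusion

Given enough goods, strategy-proofness, EFX and unanimity are compatible for $k$-minded agents only when $k=1$. With completeness in place of unanimity, randomized truthful mechanisms achieve EFX with high probability up to $k=\Theta(\log n)$ and no further. For EF1, a deterministic mechanism reaches $k=\Omega(n^{1/8})$.

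Three questions remain open. First, on general profiles our bounds differ by a factor $2+o(1)$. RLD loses this factor because it uses about $\sqrt{nk}\log n$ late agents to absorb a dense demand graph. Second, RLD has a small probability of failure. We do not know whether a truthful mechanism, deterministic or not, can be complete and EFX with certainty for $k=2$ and large $n$. Third, we have no matching impossibility for EF1, and we do not expect the exponent $1/8$ to be optimal.

## References

[1] A. Abdulkadiroğlu, P. Pathak and A. Roth. Strategy-proofness versus efficiency in matching with indifferences: Redesigning the NYC high school match. *American Economic Review*, 2009.

[2] H. Akrami, S. Mackenzie, A. Mayorov, K. Mehlhorn, S. Srinivas, M. Suzuki and C. Weidenbach. EFX need not exist. arXiv:2604.18216, 2026.

[3] G. Amanatidis, G. Birmpas, G. Christodoulou and E. Markakis. Truthful allocation mechanisms without payments: Characterization and implications on fairness. *EC*, 2017.

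[4] M. Babaioff, T. Ezra and U. Feige. Fair and truthful mechanisms for dichotomous valuations. *AAAI*, 2021.

[5] M. Babaioff and N. Manaker Morag. On truthful mechanisms without Pareto-efficiency: Characterizations and fairness. arXiv:2411.11131, 2024.

[6] X. Bu and B. Tao. Truthful and almost envy-free mechanism of allocating indivisible goods: The power of randomness. arXiv:2407.13634, 2024.

[7] E. Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. *Journal of Political Economy*, 2011.

[8] I. Caragiannis, D. Kurokawa, H. Moulin, A. Procaccia, N. Shah and J. Wang. The unreasonable fairness of maximum Nash welfare. *ACM Transactions on Economics and Computation*, 2019.

[9] G. Christodoulou and V. Christoforidis. Fair and truthful allocations under leveled valuations. arXiv:2407.05891, 2024.

[10] L. Dubins and D. Freedman. Machiavelli and the Gale–Shapley algorithm. *American Mathematical Monthly*, 1981.

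[11] D. Gale and L. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 1962.

[12] R. Holzman and H. Moulin. Impartial nominations for a prize. *Econometrica*, 2013.

[13] R. Lipton, E. Markakis, E. Mossel and A. Saberi. On approximately fair allocations of indivisible goods. *EC*, 2004.

[14] D. McVitie and L. Wilson. The stable marriage problem. *Communications of the ACM*, 1971.

[15] N. Nisan. Bidding and allocation in combinatorial auctions. *EC*, 2000.

[16] M. Padala and S. Gujar. Mechanism design without money for fair allocations. arXiv:2112.07255, 2021.

[17] A. Roth. The economics of matching: Stability and incentives. *Mathematics of Operations Research*, 1982.

[18] N. Shah and P. Verma. Fair division under Boolean valuations: Beyond normalization. arXiv:2608.29497, 2026.
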